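# THE SHARP DETECTION THRESHOLD FOR RECTANGULAR CLUSTERS UNDER AN ARBITRARY DESIGN

Claude

*Autonomous unpublished manuscript*

We study the detection of a rectangular cluster in the Bernoulli model when nothing is assumed about the $N$ locations in $\mathbf R^d$, with $d$ fixed. For clusters holding at most half of the locations, and success probabilities $0<q<p$ with $p-q$ bounded away from one, we determine the threshold for consistent detection to first order. It lies where the Kullback–Leibler divergence of $p$ from $q$ equals a combinatorial exponent of the design, and a scan with design-dependent critical values attains it. For weak effects on small rectangles, the detection constant is known to be 2 under weakly dependent marginals. We show that in general it ranges over the whole interval $[2,2d]$. The optimal critical values come from linear programs of polynomial size. In the plane, a simpler scan attains the worst-case constant 4 for every design in almost linear time.

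**1. Introduction and overview of results.** In the Bernoulli model of Kulldorff (1997), each of $N$ locations in $\mathbf R^d$ carries a label $Y_i\in\{0,1\}$. Given the locations, the labels are independent. The success probability is $q$ everywhere under the null hypothesis, and under the alternative it rises to $p$ on an unknown axis-parallel rectangle $R$. We take $0<q<p\le1$ and write
$$K=K(p,q):=p\log\frac pq+(1-p)\log\frac{1-p}{1-q},\qquad \Delta=\Delta(p,q):=\frac{(p-q)^2}{p(1-q)}.$$
Always $K\ge\Delta/2$. For *weak effects*, meaning $p-q=o(\min(q,1-p))$, we have $K\sim\Delta/2$.

Walther (2010, Theorem 2) treats locations drawn from a planar distribution $F$ with independent or weakly dependent marginals. With $s=F(R)\le1/8$, his blocked scan detects $R$ whenever
$$Ns(1-s)\Delta\ge(2+\varepsilon_N)\log(1/s),\qquad \varepsilon_N\sqrt{\log(1/s)}\to\infty,\tag{1}$$
and the constant 2 cannot be lowered when $q=1/2$. General designs are left open there.

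Sharp results for related problems are due to Arias-Castro, Candès and Durand (2011), Sharpnack and Arias-Castro (2016), Arias-Castro et al. (2018), König, Munk and Werner (2020) and Datta and Sen (2021); see Walther (2022) for a review. They concern lattices, evenly spread locations or white noise. Addario-Berry et al. (2010) give bounds for arbitrary families of sets in Gaussian noise, but these do not match in general.

Two examples, both verified in Section 5, show that the design changes the answer.

EXAMPLE 1. Let $F$ be uniform on the two segments $\{(t,t-1)\}$ and $\{(t-1,t)\}$, $0<t<1$. Its marginals are uniform, but a rectangle can cut out an arbitrary interval from each segment. Take $q=1/2$, $s=N^{-1/2}$ and $Ns\Delta=c\log(1/s)$ with $c<4$. Then no test has nontrivial asymptotic minimax power against rectangles of mass $s$. So (1) is not sufficient for general $F$.

EXAMPLE 2. Place the locations evenly on the same segments, and consider weak effects on clusters of $n$ locations, where $n\to\infty$ and $N/n\to\infty$. The threshold is $n\Delta\sim4\log(N/n)$. Now move $m_0$ locations to the origin, where $n/\log(N/n)\ll m_0\ll n$. This alters a vanishing fraction of each window, yet the threshold drops to $2\log(N/n)$.

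Thus counting nearly distinct windows cannot give the threshold. The right quantity is an exponent $\Lambda$ that measures how thinly a prior on the clusters can be spread. Our results are as follows.

- For every design and every family of clusters with at most $N/2$ locations each, the threshold is $K=\Lambda$, provided $p-q$ stays away from one (Theorem 2 and Corollary 1).
- For clusters of $n$ locations with $N/n\to\infty$, the exponent $\Lambda$ lies to first order between $1$ and $d$ times $n^{-1}\log(N/n)$, and every factor in between occurs (Theorem 3).
- One scan, which knows nothing about the cluster, detects under every random design with the factor $d$, and under a bounded copula density bounded away from zero with the factor 1 (Corollary 2). This contains (1), remainder term included, and improves it when the effect is not weak.
- In the plane, the worst-case threshold is attained in $O(N\log^4N)$ steps (Proposition 1).

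Spread distributions and their duality with fractional covers come from Talagrand (2010) and Frankston et al. (2021). Mossel et al. (2023) and Lee et al. (2025) relate such quantities, including versions with a size constraint, to the recovery of planted sets when $p=1$. Our lower bound uses an idea of Ge et al. (2026), developed further by Shangguan (2026): under a spread distribution on a Vapnik–Chervonenkis (VC) class, few points have a large inclusion probability. Those two papers obtain sunflower and containment bounds up to constant factors. Here the idea is combined with a multiscale truncation of the likelihood ratio, which yields the exact constant for testing.

**2. The weighted scan statistic.** Identify the locations with $[N]=\{1,\dots,N\}$. Each coordinate orders them, with ties broken arbitrarily. A *box* is an intersection of $d$ intervals, one from each order. The locations in any axis-parallel rectangle form a box. Let $\mathcal R_n$ be the family of boxes with $n$ points.

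We write $\mathbb P_R$ for the law with success probability $p$ on $R$ and $q$ elsewhere, and $\mathbb P_0=\mathbb P_\emptyset$. Put $n_\ell=2^{-\ell}N$ for $1\le\ell\le\log_2N$. The *block index* of a size $n\le N/2$ is the $\ell$ with $n_\ell/2<n\le n_\ell$.

Let $\hat p_A$ and $\bar p$ be the proportions of ones in $A$ and in $[N]$. Set $T(A):=|A|K(\hat p_A,\bar p)$ if $\hat p_A>\bar p$, and $T(A):=0$ otherwise. Given weights $w\ge0$ on the boxes with $\sum_Aw(A)\le1$, call $A$ *significant* if
$$T(A)\ge\log\frac1{\alpha w(A)}.$$
By Hoeffding [(1963), Theorem 1 and Section 6], $\mathbb P_0(T(A)\ge x\mid\bar p)\le e^{-x}$. So the scan has finite sample level $\alpha$ for every $q$. Bonferroni scans with weights depending on the window size were proposed by Walther and Perry (2022). Our weights will depend on the design as well.

Let $\mathcal A$ be a nonempty family of boxes and $m>0$. A distribution $\pi$ on $\mathcal A$ is *$(\lambda,m)$-spread* if
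$$\pi(R\supset A)\le e^{-\lambda|A|}\qquad\text{for all }A\subset[N]\text{ with }|A|\ge m.$$
Define $\Lambda(\mathcal A,m)$ as the supremum of the $\lambda\ge0$ for which such a $\pi$ exists. It is nondecreasing in $m$, and it is infinite exactly when some member of $\mathcal A$ has fewer than $m$ points. The cutoff $m$ excludes sets that are too small to reveal the effect even when their position is known.

Say that $\mathcal G$ *covers* $\mathcal A$ if every $R\in\mathcal A$ contains a member of $\mathcal G$. If all members of the cover have at least $m$ points, the union bound gives
$$\sum_{A\in\mathcal G}e^{-\lambda|A|}\ge1\qquad\text{for }0\le\lambda<\Lambda(\mathcal A,m).\tag{2}$$
There is a converse, up to a factor that will be negligible.

THEOREM 1. *If $\lambda>\Lambda(\mathcal A,m)$, then $\mathcal A$ has a cover $\mathcal G$ by boxes with at least $m$ points such that*
$$\sum_{A\in\mathcal G}(2+\lambda|A|)^{-3}e^{-\lambda|A|}\le C_1,$$
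*where $C_1$ depends only on $d$.*

Let $w_{\mathcal A,m,\lambda}$ be these summands divided by $C_1$, and zero outside $\mathcal G$.

We also need a coarse grid. For $S\subset[N]$ and $g>0$, cut $S$ in each order into consecutive runs of $\lceil g/(2d)\rceil$ points, the last run possibly shorter. Let $\mathcal D(S,g)$ consist of the empty set and all intersections of $d$ unions of consecutive runs, one union from each order. Then
$$|\mathcal D(S,g)|\le(2+2d|S|/g)^{2d}.\tag{3}$$
An interval splits at most two runs. Hence for every box $R$ there are $G\subset R\cap S\subset G'$ in $\mathcal D(S,g)$, each differing from $R\cap S$ in fewer than $g$ points. Let $w_0$ distribute mass $1/(2\ell^2)$ uniformly over $\mathcal D([N],n_\ell/4)$ for each $\ell$.

The scan *targeted at $(\mathcal A,m)$* uses $w=(w_0+w_{\mathcal A,m,\lambda})/2$ with $\lambda=\Lambda(\mathcal A,m)+1/N$. The *adaptive scan* uses
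$$w=\frac12w_0+\frac14\sum_\ell\ell^{-6}\sum_{i,j=1}^{\ell^2}w_{\ell ij}.$$
Here $w_{\ell ij}=w_{\mathcal R_{n'},m',\lambda}$, where $m'=2^{-i}n_\ell$, $\lambda=j/n_\ell$, and $n'$ is the smallest positive integer with $\Lambda(\mathcal R_{n'},m')<\lambda$. Such an integer exists because $\Lambda(\mathcal R_N,m')=0$. The adaptive weights depend on the locations only.

**3. Optimality.** Limits are taken as $N\to\infty$. The dimension $d$, the level $\alpha\in(0,1)$ and the constants $\delta,B$ below are fixed. Everything else, including the design, may vary with $N$. A scan *detects* $R$ if, with $\mathbb P_R$-probability tending to one, some box inside $R$ is significant.

THEOREM 2. (a) *Suppose that the members of $\mathcal A$ have at most $N/2$ points, and that for some $\varepsilon=\varepsilon_N\in(0,1)$*
$$\Lambda(\mathcal A,m)\le(1-\varepsilon)K,\qquad\varepsilon^2m\Delta\to\infty.$$
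*Then the scan targeted at $(\mathcal A,m)$ detects $R$, uniformly over $R\in\mathcal A$. If $\mathcal A=\mathcal R_n$, $n$ has block index $\ell$, and in addition $\varepsilon mK/\log(1+\ell)\to\infty$, then so does the adaptive scan.*

(b) *Let $\delta\in(0,1)$ and $B\ge1$. Let $\pi$ be a $(K/(1-\delta),B/\Delta)$-spread distribution on $\mathcal A$; one exists if $K<(1-\delta)\Lambda(\mathcal A,B/\Delta)$. Let $\phi$ be any test with $\mathbb E_0\phi\le\alpha$, possibly depending on $p$, $q$ and $\pi$, and let $\beta=\sum_R\pi(R)\mathbb E_R\phi$ be its average power.*

(b1) *If $1-p\ge\delta(1-q)$, then $\beta\le1-c$ with $c=c(d,\delta,B,\alpha)>0$.*

(b2) *If $q\ge\delta p$, then $\beta\le C/\sqrt{\log(1/\alpha)}$ with $C=C(d,\delta,B)$. If also $\max_x\pi(x\in R)\to0$, then $\beta\le\mathbb E_0\phi+o(1)$, uniformly in $\phi$.*

Call a sequence of tests *consistent* if its level tends to zero and its minimal power over $\mathcal A$ tends to one.

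COROLLARY 1. *Suppose that the members of $\mathcal A$ have at most $N/2$ points and that $\limsup(p-q)<1$. Put*
$$\rho:=\sup_{B\ge1}\ \limsup_{N\to\infty}\frac{\Lambda(\mathcal A,B/\Delta)}{K}.$$
*Consistent tests exist if $\rho<1$ and do not exist if $\rho>1$.*

The geometry of boxes is essential here. For the family of all sets with $N/2$ points, $\Lambda\ge\log2$, and yet for known $q$ the total number of ones detects effects with $K\to0$.

Next we determine the possible sizes of $\Lambda$.

THEOREM 3. *Let $n\le N/2$ have block index $\ell$, let $0<m\le n/2$, and put $L=\log(N/n)$.*

(a) *For every design, with $C=C(d)$,*
$$\log\lfloor N/n\rfloor\le n\Lambda(\mathcal R_n,m)\le dL+C\log(1+\ell).$$

(b) *Let the locations be i.i.d. with continuous marginals and a copula density between $1/C_0$ and $C_0$. For each $\eta>0$ there is $C=C(d,C_0,\eta)$ such that, with probability at least $1-\eta$, all such $n,m$ satisfy $n\Lambda(\mathcal R_n,m)\le L+C\log(1+\ell)$.*

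(c) *Let $d\ge2$, $\gamma\in[1,d]$, $n\to\infty$ and $N/n\to\infty$. There are designs with $n\Lambda(\mathcal R_n,m)/L\to\gamma$, uniformly in $m\le n/2$.*

For weak effects, the designs in (c) have threshold $n\Delta\sim2\gamma L$. So the detection constant takes every value in $[2,2d]$, and by (a) no other.

COROLLARY 2. *Let the locations be i.i.d. from $F=F^N$, and let $R$ be a rectangle with $s=F(R)\le1/4$. Put $\gamma=1$ if $F$ satisfies the assumption of Theorem 3(b) with a fixed $C_0$, and $\gamma=d$ otherwise. The adaptive scan detects $R$ if, for some $\varepsilon=\varepsilon_N\in(0,1)$,*
$$\gamma\log(1/s)\le(1-\varepsilon)NsK,\qquad\varepsilon^2Ns\Delta\to\infty.$$

Condition (1) implies this hypothesis with $\gamma=1$. To see this, put $x=Ns\Delta/2\le NsK$ and $\varepsilon=1-\log(1/s)/x$; then (1) gives $\varepsilon\sqrt x\to\infty$. The gain from using $K$ can be substantial. For a rare disease with relative risk 2, $K\sim0.386q$ while $\Delta/2\sim0.25q$, so the required value of $Ns/\log(1/s)$ falls by 35%.

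Two limitations should be noted. Our lower bound is of first order, whereas Walther's, for disjoint rectangles and $q=1/2$, also matches the remainder in (1). Also, we do not determine whether adaptation needs the extra condition in Theorem 2(a), which involves only $\log\log(N/n)$.

**4. Algorithm.** The cover in Theorem 1 comes from a linear program with $O(N^{2d})$ variables and constraints, followed by random sampling. This is done once for a given set of locations, but we do not know how to do it in almost linear time.

In the plane, the worst-case threshold can be reached much faster. We split a rectangle into two pieces, each attached to one side of a dyadic strip, as in the construction of $\epsilon$-nets by Aronov, Ezra and Sharir (2010).

For each $\ell$, put $g=\lceil n_\ell/(80\sqrt\ell)\rceil$ and $b=\lceil n_\ell/g\rceil$. A *strip* is a nonempty set consisting of the points whose first rank lies in $(j2^a,(j+1)2^a]$, for integers $j,a\ge0$ with $n_\ell/4\le2^a\le N$. Sweep each strip once from the left and once from the right, as follows.

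1. Insert the points one at a time, maintaining a partition of the second ranks into intervals, called cells. Start with one cell. When a cell holds $2g$ inserted points, split it into two cells holding $g$ each.
2. Record every interval that is, at some time, a union of at most $b$ consecutive cells.
3. For each recorded $J$ and $u=1,\dots,b$, take the first $ug$ points of the sweep whose second rank lies in $J$, if there are that many. Add this box to a list $\mathcal F_\ell$.

The *fast scan* distributes weight $1/(2\ell^2)$ uniformly over $\mathcal F_\ell$ for each $\ell$.

PROPOSITION 1. *Let $d=2$. For every design, the fast scan uses $O(N\log^2N)$ boxes and $O(N\log^4N)$ arithmetic steps. It detects any box with $n\le N/2$ points for which, with some $\varepsilon=\varepsilon_N\in(0,1)$,*
$$2\log(N/n)\le(1-\varepsilon)nK,\qquad\varepsilon^2n\Delta\to\infty.$$

By Theorems 2(b) and 3(c), no test can lower this factor 2 for all designs. Running the fast scan together with Walther's blocked scan, each at level $\alpha/2$, also retains (1) under independent marginals.

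**5. Proofs.** Constants $c,C>0$ may change from line to line. They depend only on $d$ and on the fixed constants in the statement being proved.

LEMMA 1. *We have $\Delta\le p$, $\ \Delta/2\le K\le\Delta p/q$ and $\log(p/q)\le1+K/\Delta$. The log-likelihood ratio of one label has variance $v\le100K^2/\Delta$ under success probability $p$.*

PROOF. The first bound follows from $p-q\le p(1-q)$. The formula
$$K=\int_q^p\frac{p-x}{x(1-x)}\,dx$$
gives $K\ge\Delta/2$ and $K\ge p(\log(p/q)-1)$. The latter yields $\log(p/q)\le1+K/p\le1+K/\Delta$. Also, $K$ is at most the $\chi^2$-divergence, which equals $\Delta p/q$.

If $p=1$, then $v=0$. Otherwise $\sqrt v=\sqrt{p(1-p)}\int_q^p\frac{dx}{x(1-x)}$. Over the lower half of $[q,p]$ the integral is at most $2K/(p-q)$, which contributes at most $2K/\sqrt\Delta$. On the upper half $x\ge p/2$, so its contribution is at most
$$\frac2{\sqrt p}\int_q^p\frac{dx}{\sqrt{1-x}}\le4\sqrt\Delta\le\frac{8K}{\sqrt\Delta}.\qquad\square$$

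PROOF OF THEOREM 1. For every $\pi$ there is a set $A$ with $|A|\ge m$ and $e^{\lambda|A|}\pi(R\supset A)>1$. This remains true when $A$ is replaced by the smallest box containing it. The minimax theorem therefore gives a distribution $\mu$ on boxes with at least $m$ points such that
$$\sum_{A\subset R}\mu(A)e^{\lambda|A|}\ge1\qquad\text{for all }R\in\mathcal A.$$
For $k\ge1$, let $\mu_k$ be the restriction of $\mu$ to $k-1\le\lambda|A|<k$, and let $M_k$ be its mass. Since $\sum_k1/(2k^2)<1$, each $R$ has an index $k$ with
$$\mu_k\{A:A\subset R\}\ge e^{-k}/(2k^2).\tag{4}$$

We round this fractional cover with $\epsilon$-nets, as in Even, Rawitz and Shahar (2005). The theorem of Haussler and Welzl (1987) states the following. For a finitely supported distribution, a class of VC dimension at most $D$, and $\epsilon\in(0,1]$, some set of at most $C_D\epsilon^{-1}\log(2/\epsilon)$ support points meets every member of probability at least $\epsilon$.

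If boxes are represented by their $2d$ extreme ranks, the sets $\{A:A\subset R\}$ become orthants, which have VC dimension at most $2d$. Apply the theorem to $\mu_k/M_k$ with $\epsilon=e^{-k}/(2k^2M_k)$, for each $k$ for which this is at most one. We obtain at most $Ck^3e^kM_k$ boxes, and every $R$ satisfying (4) contains one of them. Together these boxes form a cover, and its sum is at most
$$\sum_kCk^3e^kM_k(k+1)^{-3}e^{-(k-1)}\le C.\qquad\square$$

The next lemma shows that not knowing $q$ costs nothing.

LEMMA 2. *Let $R$ have $n\le N/2$ points and block index $\ell$, with $n\Delta\to\infty$. The scan with weights $w$ detects $R$ if both of the following hold.*

(i) *$R$ contains a box $A_0$ with $|A_0|\ge n/4$ and $w(A_0)\ge e^{-C\ell}$.*

(ii) *Along every subsequence on which $\ell\to\infty$ and $nK=O(\ell)$, $R$ eventually contains a box $A$ with $\log(1/w(A))\le(1-\varepsilon')K|A|$, where $\varepsilon'\in(0,1)$ and $\varepsilon'^2|A|\Delta\to\infty$.*

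PROOF. Put $s=n/N$ and $r=\mathbb E_R\bar p=q+s(p-q)$. Let $K_r=K(p,r)$ and $\Delta_r=\Delta(p,r)\ge\Delta/4$. Let $f(1)=p/r$ and $f(0)=(1-p)/(1-r)$.

The statistic $T(A)$ is the maximum over $u\ge\bar p$ of the log-likelihood ratio on $A$ of $u$ against $\bar p$. Choose $u=\bar pf(1)/(\bar pf(1)+(1-\bar p)f(0))$ and use $\log(1+x)\le x$ to get, for $A\subset R$,
$$T(A)\ge\sum_{i\in A}\log f(Y_i)-|A|(\bar p-r)\frac{p-r}{r(1-r)}.$$
This also holds when $\bar p\in\{0,1\}$. By Lemma 1, the sum has mean $|A|K_r$ and variance at most $100|A|K_r^2/\Delta_r$. The last term is centered. Since $\operatorname{Var}\bar p\le r(1-r)/N$ and $r\ge sp$, its variance is at most $|A|\Delta_r\le4|A|K_r^2/\Delta_r$. Thus
$$T(A)\ge|A|K_r\bigl(1-O_P((|A|\Delta)^{-1/2})\bigr).\tag{5}$$

Passing to subsequences, we may assume that $nK_r/\ell$ tends to infinity or stays bounded. In the first case, (5) shows that $A_0$ is significant with probability tending to one.

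In the second case $n\Delta\le8nK_r=O(\ell)$, so $\ell\to\infty$. Lemma 1 gives $\log(p/r)\le1+4nK_r/(n\Delta)=o(\ell)$. Hence $sp/r\le2^{-\ell+o(\ell)}$, and $q\ge r-sp=(1-o(1))r$. Therefore
$$n(K-K_r)=n\int_q^r\frac{p-x}{x(1-x)}\,dx\le2n\Delta\,\frac{sp}q\to0.$$
In particular $nK=O(\ell)$, so (ii) applies. For the box in (ii), inequality (5) gives $T(A)\ge(1-o_P(\varepsilon'))K|A|-o(1)$. Since $\varepsilon'K|A|\to\infty$, this exceeds $\log(1/(\alpha w(A)))$ with probability tending to one. $\square$

PROOF OF THEOREM 2(a). It suffices to treat an arbitrary sequence $R\in\mathcal A$. As $\Lambda$ is finite, $n=|R|\ge m$, so $n\Delta\to\infty$. The component $w_0$ ensures condition (i) of Lemma 2.

For the targeted scan, take $A\subset R$ from the cover and put $x=K|A|$. Then $\varepsilon\sqrt x\to\infty$, so eventually
$$\log(1/w(A))\le(1-\varepsilon)x+3\log(3+x)+C\le(1-\varepsilon/2)x.\tag{6}$$
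This is condition (ii).

For the adaptive scan, we may assume $\ell\to\infty$ and $nK=O(\ell)$. Let $j=\lfloor n_\ell\Lambda(\mathcal R_n,m)\rfloor+1$, and let $i\ge1$ be minimal with $m'=2^{-i}n_\ell\le m$. Then $m'\ge m/2$ and $j\le2nK+1$. Also $2^i\le4n/m=O(n\Delta)=O(\ell)$. Hence $i,j\le\ell^2$ eventually.

Since $\Lambda(\mathcal R_n,m')<\lambda=j/n_\ell$, we have $n'\le n$. Deleting extreme points one at a time shows that $R$ contains a box with $n'$ points. So it contains a member $A$ of the cover that defines $w_{\ell ij}$. This box satisfies $|A|\ge m/2$ and $\lambda|A|\le(1-\varepsilon)x+1$. Thus (6) holds again, the additional term $6\log\ell$ being $o(\varepsilon x)$. $\square$

PROOF OF THEOREM 2(b). Put $\|A\|=\Delta|A|$ and $\kappa=K/((1-\delta)\Delta)\ge1/2$. No constant in Steps 1–3 depends on $\kappa$. Let $R,R'$ be independent with law $\pi$, and write $\mathsf E,\mathsf P$ for averages over them. The spread condition gives
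$$\pi(R\supset G)\le e^{-\kappa(\|G\|-B)}\qquad\text{for all }G\subset[N].$$

*Step 1: locating the overlap.* Approximate $R\cap S$ from inside by a member of $\mathcal D(S,1/\Delta)$ and sum over all members. By (3), for every $S\subset[N]$,
$$\mathsf Ee^{\kappa\|R\cap S\|}\le e^{\kappa(B+1)}(2+2d\|S\|)^{2d}.\tag{7}$$

Order the points by decreasing $\pi_x:=\pi(x\in R)$. Let $V_0=\emptyset$, and for $k\ge1$ let $V_k$ consist of the first $\min(N,\lceil e^{\kappa k}/\Delta\rceil)$ points. As $\|V_k\|\le2e^{\kappa k}$, (7) gives $\mathsf P(\|R\cap V_k\|>Ck+y)\le e^{-y/2}$ for $y\ge0$. Hence
$$\mathsf E\|R\cap V_k\|\le Ck,\qquad\mathsf E\|R\cap V_k\|^{2d}\le Ck^{2d}.\tag{8}$$
For $k\ge1$ and $x\notin V_k$, it follows that $\pi_x\le\mathsf E\|R\cap V_k\|/\|V_k\|\le Cke^{-\kappa k}$. So $A:=R\cap R'$ satisfies, for $k\ge1$,
$$\mathsf E\|A\setminus V_k\|=\Delta\sum_{x\notin V_k}\pi_x^2\le\sum_{j\ge k}Cje^{-\kappa j}\,\mathsf E\|R\cap V_{j+1}\|\le Ck^2e^{-\kappa k}.\tag{9}$$
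Next apply (7) to $R'$ with $S=R\cap V_k$, and average over $R$ using (8):
$$\mathsf Ee^{\kappa\|A\cap V_k\|}\le Ck^{2d}e^{\kappa(B+1)}.\tag{10}$$

*Step 2: truncation.* We use a truncated second moment, a standard device; see, for example, Butucea and Ingster (2013). Let $W(S)$ be the log-likelihood ratio of $p$ against $q$ for the labels in $S$. Fix an integer $h\ge0$ and a number $t\ge0$ with $t+h>0$. Put $\tilde R=R\setminus V_h$, and let $E_R$ be the event that
$$W(S)\le K|S|+\kappa(t+\delta k/2)\quad\text{for all }k>h\text{ and all }S=Q\cap\tilde R\cap V_k,\ Q\text{ a box}.$$

We use the following maximal inequality [Pollard (1990), Sections 4 and 7]. Given $M$ independent centered variables of variance $v$ and a class of index sets of VC dimension at most $D$, the largest absolute sum over a set in the class has expectation at most $C_D\sqrt{Mv}$.

The sets $Q\cap V_k$ are boxes with respect to $d+1$ orders, so their VC dimension is at most $2d+2$. Lemma 1 gives $v\le100\kappa^2\Delta$. With (8) we obtain, for $J\ge1$,
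$$\mathsf E\,\mathbb E_{\tilde R}\max_{Q,\,k\le J}\bigl|W(S)-K|S|\bigr|\le C\kappa\sqrt J.$$
Markov's inequality on each range $2^j\le k<2^{j+1}$ now yields
$$\mathsf E\,\mathbb P_{\tilde R}(E_R^c)\le\sum_{j\ge0:\,2^{j+1}>h}\frac{C2^{j/2}}{t+\delta2^{j-1}}\le\frac C{\sqrt{t+h}}.\tag{11}$$
Define $Z=\mathsf Ee^{W(\tilde R)}$ and $\hat Z=\mathsf E[e^{W(\tilde R)}1_{E_R}]$. Then $\mathbb E_0Z=1$, and the left side of (11) equals $\mathbb E_0(Z-\hat Z)$.

*Step 3: the second moment.* Since $E_R$ depends only on the labels in $\tilde R$,
$$\mathbb E_0\hat Z^2\le\mathsf E\,\mathbb E_{\tilde R}\bigl[1_{E_R}e^{W(A\setminus V_h)}\bigr].$$
Let $\tau$ be the smallest $k\ge h$ with $\|A\setminus V_k\|\le e^{-\kappa-1}/(h+1)$. It is finite and depends only on $R,R'$. Split $A\setminus V_h$ into its parts outside and inside $V_\tau$.

Lemma 1 gives $p/q\le e^{\kappa+1}$, so the outside part satisfies
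$$\mathbb E_{\tilde R}e^{W(A\setminus V_\tau)}=(1+\Delta p/q)^{|A\setminus V_\tau|}\le e^{1/(h+1)}.$$
The inside part is empty if $\tau=h$. If $\tau=k>h$, then on $E_R$ its log-likelihood ratio is at most $(1-\delta)\kappa\|A\cap V_k\|+\kappa(t+\delta k/2)$.

For $k>h$, Markov's inequality and (9) at $k-1$ give $\mathsf P(\tau=k)\le Ck^3e^{-\kappa(k-2)}$; for $k=1$ this bound is trivial. Hölder's inequality and (10) then give
$$\mathsf E\bigl[e^{(1-\delta)\kappa\|A\cap V_k\|};\tau=k\bigr]\le\bigl(\mathsf Ee^{\kappa\|A\cap V_k\|}\bigr)^{1-\delta}\,\mathsf P(\tau=k)^\delta\le Ck^{2d+3}e^{\kappa(B+3-\delta k)}.$$
Altogether,
$$\mathbb E_0\hat Z^2\le e^{1/(h+1)}\Bigl(1+C\sum_{k>h}k^{2d+3}e^{\kappa(B+3+t-\delta k/2)}\Bigr).\tag{12}$$
When $t=0$ and $h\ge4(B+3)/\delta$, the exponents in the sum are at most $-\delta k/8$. Thus (11) and (12) imply
$$\mathbb E_0|Z-1|\le\mathbb E_0(Z-\hat Z)+\bigl(\mathbb E_0(\hat Z-1)^2\bigr)^{1/2}\le\eta_h,\tag{13}$$
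where $\eta_h$ depends only on $h,d,\delta,B$ and tends to zero as $h\to\infty$.

*Step 4: proof of (b1).* Put $\eta=(1-\alpha)/3$ and fix $h\ge1$ with $\eta_h\le\eta$. By (13), $\mathsf E\,\mathbb E_{\tilde R}(1-\phi)\ge2\eta$. By (8), the set $\mathcal H$ of boxes with $\|R\cap V_h\|\le Ch/\eta$ has $\pi(\mathcal H)\ge1-\eta$. So $\mathsf E[1_{\mathcal H}\mathbb E_{\tilde R}(1-\phi)]\ge\eta$.

The $\chi^2$-divergence of $q$ from $p$ is $\Delta(1-q)/(1-p)\le\Delta/\delta$. Therefore Cauchy–Schwarz gives
$$\bigl(\mathbb E_{\tilde R}(1-\phi)\bigr)^2\le e^{\|R\cap V_h\|/\delta}\,\mathbb E_R(1-\phi).$$
Averaging over $\mathcal H$ and using Jensen's inequality, we find $1-\beta\ge\eta^2e^{-Ch/(\eta\delta)}$.

*Step 5: proof of (b2).* Now $\kappa\le1/(\delta(1-\delta))$ by Lemma 1. Take $h=0$ and $t=\log(1/\alpha)/(2\kappa)$. By (11) and (12),
$$\beta=\mathbb E_0Z\phi\le Ct^{-1/2}+(\alpha\,\mathbb E_0\hat Z^2)^{1/2}\le Ct^{-1/2}+C\alpha^{1/4},$$
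which proves the first claim.

If $\max_x\pi_x\to0$, then $\mathsf E\|R\cap V_h\|\le2e^{\kappa h}\max_x\pi_x\to0$ for fixed $h$. By Pinsker's inequality, the total variation distance between $\mathbb P_R$ and $\mathbb P_{\tilde R}$ is at most $(\kappa\|R\cap V_h\|)^{1/2}$. Hence (13) gives $\beta\le\mathbb E_0\phi+\eta_h+o(1)$. Let $h\to\infty$. $\square$

PROOF OF COROLLARY 1. If $\rho<1$, a diagonal argument gives $B_N\to\infty$ and a fixed $\varepsilon>0$ with $\Lambda(\mathcal A,B_N/\Delta)\le(1-\varepsilon)K$ eventually. Theorem 2(a) applies at every fixed level, and hence at levels tending to zero slowly enough.

If $\rho>1$, there are $B$ and $\delta$ such that $K<(1-\delta)\Lambda(\mathcal A,B/\Delta)$ and $p-q\le1-2\delta$ for infinitely many $N$. For each such $N$, either $1-p\ge\delta$ or $q\ge\delta$. So (b1) or (b2) applies and rules out consistency. $\square$

PROOF OF THEOREM 3. (a) The uniform distribution on $J=\lfloor N/n\rfloor$ disjoint runs of $n$ points in the first order is $(n^{-1}\log J,m)$-spread. This gives the lower bound.

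For the upper bound, let $k=t\ell^3$ with a large constant $t$. Form $S$ by retaining each point independently with probability $\theta=\min(1,k/n_\ell)$. Put $g=n_\ell/(16\ell)$. By (3), $\mathcal D([N],g)$ has at most $e^{C\ell}$ members. By Bernstein's inequality, each member $G$ with $|G|\le2n_\ell$ satisfies $\bigl||G\cap S|/\theta-|G|\bigr|\le g$ except with probability $2e^{-ct\ell}$.

Use the inner and outer approximations of a box, and Chernoff's bound for $|S|$. Except with probability $e^{-ct\ell}$, we get $|S|\le2k2^\ell$ and
$$\bigl||R\cap S|/\theta-|R|\bigr|\le2g\qquad\text{for all boxes with }|R|\le n_\ell.$$
On this event, such a box has $|R\cap S|\le2k$. The smallest box containing $R\cap S$ lies in $R$ and has the same trace on $S$, so it misses at most $4g=n_\ell/(4\ell)$ points of $R$.

Let $\mathcal G_\ell$ be the family of these smallest boxes. Its size is at most the number $\mathcal N$ of traces of boxes on $S$ with at most $2k$ points. Every $R\in\mathcal R_n$ contains a member with at least $n(1-1/(2\ell))\ge m$ points. By (2),
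$$n\Lambda(\mathcal R_n,m)\le(1+1/\ell)\log\mathcal N.\tag{14}$$

To bound $\mathcal N$ we use an exponential embedding, as in Pach and Tardos (2013). Map the point with ranks $r_1,\dots,r_d$ to $(H^{r_j},H^{-r_j})_{j\le d}\in\mathbf R^{2d}$, where $H=2d+1$. The box $\{a_j\le r_j\le b_j\text{ for all }j\}$ is then cut out by the halfspace
$$\sum_j(H^{r_j-b_j}+H^{a_j-r_j})\le2d+\tfrac12.$$
The separation is strict, so the points may be perturbed into general position. Clarkson and Shor (1989) show that halfspaces cut out $O(M^dk^d)$ subsets of size at most $k$ from $M$ points in $\mathbf R^{2d}$. Hence $\mathcal N\le C2^{d\ell}\ell^C$, and (14) proves (a).

(b) Transform the marginals to be uniform, use the same $S$, and put $M=\theta N\le k2^\ell$. If $M<4C_0k$, then $|S|\le8C_0k$ except with probability $e^{-k}$, and so $\mathcal N\le(Ck)^{2d}$.

Otherwise, let $J\ge0$ be the largest integer with $M2^{-J}\ge4C_0k$. Then $J\le\ell$, so there are at most $2^\ell(\ell+1)^d$ dyadic rectangles of volume $2^{-J}$. The number of retained points in each is binomial with mean in $[4k,8C_0^2k]$. All these numbers lie in $(2k,16C_0^2k]$, except with probability $e^{-ct\ell}$.

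A rectangle in $[0,1]^d$ with side lengths in $[2^{1-a_j},2^{2-a_j})$ contains a dyadic rectangle with sides $2^{-a_j}$. If it holds at most $2k$ retained points, then $\sum_ja_j>J$. Lowering the $a_j$ to nonnegative integers with sum $J$ shows that it lies in an array of at most $5^d$ adjacent congruent dyadic rectangles of volume $2^{-J}$. Each array holds at most $Ck$ retained points and so supports at most $(Ck)^{2d}$ traces.

In both cases $\mathcal N\le C2^\ell\ell^C$. Choose $t$ so large that the exceptional probabilities sum over $\ell$ to at most $\eta$, and apply (14).

(c) We use a configuration of the kind known to have many maximal empty boxes; see Dumitrescu and Jiang (2013). With indices modulo $d$, let
$$\Gamma_j=\{te_j-(1-t)e_{j+1}:0<t<1\}.$$
For $a_j,b_j\ge0$, the rectangle $\prod_j[-a_j,b_j]$ meets $\Gamma_j$ in $1-a_{j+1}\le t\le b_j$. So any choice of one run of points on each segment forms a box.

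Put $N_1=\lfloor n(N/n)^{\gamma/d}\rfloor$ distinct points on the segments, at least $N_1/(2d)$ on each. Put the others at distinct places on the ray $\{(z,\dots,z):z>1\}$.

Split $n$ into $d$ nearly equal parts. Independently on each segment, choose uniformly among $J=\lfloor N_1/(2dn)\rfloor$ disjoint runs of the corresponding length. A set $A$ that can lie in the resulting box meets at least $|A|/\lceil n/d\rceil$ segments, and each of these contributes a factor at most $1/J$ to $\pi(R\supset A)$. Thus
$$\Lambda(\mathcal R_n,m)\ge\frac{\log J}{\lceil n/d\rceil}=(\gamma+o(1))\frac Ln.$$

Conversely, a box is either a run on the ray, or the union of an initial run on the ray with a box of the $N_1$ points. Approximate the latter box by the family constructed in (a) for those $N_1$ points, at the block index of $n$ relative to $N_1$. Round runs on the ray inward to multiples of $\lceil n/\ell\rceil$. This covers $\mathcal R_n$ by
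$$O(\ell)(N_1/n)^{d+o(1)}+O(\ell^2N/n)=(N/n)^{\gamma+o(1)}$$
sets with $(1-o(1))n$ points each. Now (2) gives the matching upper bound. $\square$

PROOF OF COROLLARY 2. The number of locations in $R$ is $n=Ns(1+o_P(\varepsilon))$, because $\varepsilon^2Ns\to\infty$. Put $x=NsK\ge\log(1/s)$. Then $\varepsilon\sqrt x\to\infty$ and $\log(1+\ell)=O_P(\sqrt x)$. By Theorem 3,
$$n\Lambda(\mathcal R_n,n/2)\le\gamma\log(1/s)+O_P(\sqrt x),$$
which is at most $(1-\varepsilon/2)nK$ with probability tending to one. Also $\varepsilon nK/\log(1+\ell)\to\infty$ in probability. Apply Theorem 2(a) with $m=n/2$, conditionally on the locations. $\square$

PROOF OF THE CLAIMS IN EXAMPLES 1 AND 2. In Example 1, mark $\lfloor1/s\rfloor$ disjoint intervals of mass $s/2$ on each segment. Choose one from each segment, uniformly and independently. With probability tending to one, all these intervals hold $(1+o(1))Ns/2$ locations. As in the proof of Theorem 3(c), the prior is then $(\lambda,m)$-spread for every $m$, with $Ns\lambda\sim2\log(1/s)$, and its inclusion probabilities tend to zero. Since $NsK\sim(c/2)\log(1/s)$, the last claim of Theorem 2(b2) applies conditionally on the locations. Average over them.

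In Example 2, the first threshold follows from Corollary 1 and the proof of Theorem 3(c) with $\gamma=d=2$. After the move, a box that meets both segments contains the $m_0$ points at the origin. Any other member of $\mathcal R_n$ contains a run of at least $n-m_0$ points on one segment. So $\mathcal R_n$ is covered by the set at the origin and $O(\ell^2N/n)$ runs of $(1-o(1))n$ points.

For $\lambda=(1+\delta)L/n$, the sum in (2) tends to zero. Together with Theorem 3(a), this gives $n\Lambda(\mathcal R_n,m)\sim L$ for $m\le m_0$. Finally $m_0\Delta\to\infty$ when $n\Delta\asymp L$, so Corollary 1 gives the second threshold. $\square$

PROOF OF PROPOSITION 1. There are $O(\ell)$ strip widths and $O(2^\ell)$ strips of each width. For each width and direction there are at most $N/g\le b2^\ell$ splits. A split creates at most $2b$ new recorded intervals, since each new one has the new cut as an endpoint. Hence $|\mathcal F_\ell|\le C\ell b^32^\ell$. As $b\le C\min(\sqrt\ell,n_\ell)$,
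$$\sum_\ell|\mathcal F_\ell|\le CN\log N\sum_\ell\min\bigl((\log N)^{3/2}/n_\ell,\ n_\ell^2\bigr)=O(N\log^2N).$$

With balanced search trees, the sweeps take $O(N\log^3N)$ steps in total. After $O(N\log N)$ preprocessing, the number of points or of ones in a rectangle can be found in $O(\log N)$ steps [Chazelle (1988)]. A binary search for the free edge thus locates and evaluates each listed box in $O(\log^2N)$ steps. This proves the running time.

Now let $R$ have $n\to\infty$ points and block index $\ell$. Cut the smallest dyadic interval containing its first ranks into two halves. One half is a strip holding at least $n/2$ points of $R$. At some time in one of its two sweeps, these are exactly the inserted points whose second rank lies in a certain interval $J$.

At that time at most $b$ cells lie inside $J$, and the at most two cells that overlap $J$ partly hold fewer than $4g$ points together. Rounding down to a multiple of $g$, we find $A\in\mathcal F_\ell$ with $A\subset R$ and
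$$|A|\ge\frac n2-5g\ge\frac n2-\frac n{8\sqrt\ell}-5,\qquad\log\frac1{w(A)}\le\log\frac Nn+C\log(1+\ell).$$
This gives condition (i) of Lemma 2 once $n\ge40$.

For condition (ii), assume $nK=O(\ell)$. Then $\varepsilon\sqrt\ell\to\infty$ and $\varepsilon n\to\infty$, so $|A|\ge(1-o(\varepsilon))n/2$. The hypothesis also gives $\log(1+\ell)\le C\sqrt{nK}=o(\varepsilon nK)$. Therefore $\log(1/w(A))\le(1-\varepsilon/2)K|A|$ eventually. $\square$
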